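# The Subpacketization Cost of Unstructured Demands in Balanced Linear Private Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Private Structured-Subset Retrieval (PSSR), a user downloads $D$ of $K$ messages from $N$ non-colluding replicated servers while hiding which member of a known demand family is wanted. Existing constructions suggest that a structured family needs far fewer subpackets than the full family, but the known lower bound does not separate the two. We prove such a separation for balanced linear schemes, in which decoding has zero error and every server returns the same fixed number of symbols. For the full family with $K=\kappa D$ and an integer $\kappa\ge3$, the least subpacketization level $L$ that attains capacity satisfies
$$\ln L=\Theta\big(\kappa\ln N+K\ln(1+D/\ln N)\big),$$
with absolute constants, over every finite field. For fixed $N$ and $D\geq2$ this is $L=D^{\Theta(K)}$, whereas contiguous demands attain the same capacity with $L=N^\kappa$. We also show that, for every demand family, the rate of any scheme in the optimization framework of Issa and Heidarzadeh can be approached within a factor $1-\varepsilon$ by a balanced linear scheme with $L=O(N\ln(NK/D)/\varepsilon^2)$. For the full family above and $\varepsilon\le(DN^\kappa)^{-2}$, these results determine the rate–subpacketization tradeoff of balanced linear schemes up to a constant factor in $\ln L$.

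## I. Introduction

Private Information Retrieval (PIR) lets a user download a message without telling any server which one it is [2]. In Multi-message PIR (MPIR), the user may want any $D$ of the $K$ messages [3]. Issa and Heidarzadeh [1] recently introduced PSSR, in which the demand comes from a prescribed family of $D$-subsets. They identified two possible benefits of such a restriction: a higher rate, and a smaller number $L$ of subpackets per message.

The second benefit is isolated by the case $K=\kappa D$, where the full family and the family of contiguous blocks have the same capacity. For contiguous blocks, a balanced scheme attains it with $L=N^\kappa$ [4]. The MPIR scheme of Banawan and Ulukus uses $L\ge N^{K-D+1}/D$ [3], [5]. This, however, only compares two constructions. The lower bound of [1] equals $N^\kappa/\gcd(N^\kappa,D)$ for both families, so a better MPIR scheme could conceivably erase the difference. The tightness of that bound, even for MPIR, and the tradeoff between rate and subpacketization are both posed as open problems in [1].

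We show that the difference cannot be erased. For every integer $\kappa\ge3$, we determine, up to an absolute constant factor, the logarithm of the least subpacketization level of a capacity-achieving balanced linear MPIR scheme. The converse allows arbitrary coefficients, arbitrary query distributions, and any finite field. For example, with two servers and $K=3D$, rate $4/7$ is achieved with $8$ subpackets for contiguous demands, but needs $D^{\Theta(D)}$ subpackets for unrestricted demands.

We then show that this cost comes from attaining capacity exactly. For an arbitrary demand family, any scheme from the framework of [1] can be replaced by a balanced linear scheme with nearly the same rate and few subpackets. For fixed $N$, $K/D$, and rate loss, the number of subpackets does not grow with the database. Privacy remains perfect, and decoding never fails.

The closest earlier lower bounds concern a single demand message. They are due to Sun and Jafar [7], and to Zhang and Xu for colluding or coded servers [8], [9]. Like those works, we start from the equality conditions in the rate converse. They then use divisibility of the resulting ranks. In our setting those ranks are already integers at $L=N^\kappa$, so a further argument is needed. Fixed answer lengths are essential to our converse: with variable-length answers, capacity is attained with $L=N-1$ when $D=1$ [10], and with $L=(N-1)/D$ when $D$ divides both $N-1$ and $K$ [11]. A similar contrast between exact and approximate optimality is known for minimum-storage regenerating codes [12], [13].

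## II. Problem Setup

Each of $N\ge2$ servers stores $K$ independent uniform messages $X_1,\dots,X_K\in\mathbb F_q^L$. The demand $W$ belongs to a family $\mathcal W$ of $E$ subsets of $[1:K]=\{1,\dots,K\}$, each of size $D$, where $1\le D<K$. The *full family* contains all $D$-subsets. Complements are taken in $[1:K]$. Unless stated otherwise, the constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute.

Let $\mathcal F$ be the space of linear forms in the $KL$ message symbols. Let $\mathcal F_U$ be the subspace of forms involving only the messages in $U$, and let $\pi_U:\mathcal F\to\mathcal F_U$ be the coordinate projection. For a subspace $P\subseteq\mathcal F$, write $P[U]=P\cap\mathcal F_U$.

In a *balanced linear scheme*, the user sends each server a random list of $T$ forms, chosen independently of the messages, and receives their values. The integer $T$ is fixed. Let $Q_n$ be the span of the list sent to server $n$. We require:

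- *Correctness:* $\mathcal F_W\subseteq Q_1+\dots+Q_N$ with probability one.
- *Privacy:* the distribution of each server's list does not depend on $W$.

The *subpacketization level* is $L$ and the *rate* is $DL/(NT)$. Thus every returned symbol is counted, as in the subpacketization bound of [1]. The scheme is *$\{0,1\}$-linear* if all coefficients are $0$ or $1$.

We call a balanced linear scheme an *aligned sum scheme* if it has two properties.

1. There are fixed sets $U_1,\dots,U_T$ such that symbol $\sigma$ at each server is a sum of one subpacket from each message in $U_\sigma$. We call $U_\sigma$ its *support*.
2. For each demand $W$, the $NT$ symbols can be split into $T$ groups, each containing one symbol per server, such that the *interference support* $U_\sigma\setminus W$ is constant within each group. The demand is decodable from the symbols with empty interference support together with the differences within groups.

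Every scheme produced by the framework of [1] is of this kind. Each side symbol and its $N-1$ target symbols form a group, and the remaining symbols are grouped by interference support.

For $K=\kappa D$ with $\kappa$ an integer, the capacity of the full family is [3]
$$C=\big(1+N^{-1}+\dots+N^{-(\kappa-1)}\big)^{-1}.$$
Let $L_{\min}(N,K,D)$ be the least subpacketization level of a balanced linear scheme of rate $C$ for the full family over the given field. Let $L(\varepsilon)$ be the corresponding minimum for rate at least $(1-\varepsilon)C$.

## III. Main Results

Define
$$\Lambda=\kappa\ln N+K\ln\Big(1+\frac D{\ln N}\Big).$$

**Theorem 1.** *Let $N\ge2$ and $K=\kappa D$ with an integer $\kappa\ge3$. Over every finite field,*
$$\ln L_{\min}(N,K,D)=\Theta(\Lambda).$$
*The upper bound is achieved by a $\{0,1\}$-linear aligned sum scheme with*
$$L=(N-1)N^\kappa\Big\lceil\big(1+2D/\ln N\big)^K\Big\rceil. \tag{1}$$

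The converse assigns integer support counts to an arbitrary optimal linear query. Privacy makes the mean count of a large support a tiny multiple of $L$. The fixed answer length forces a large support to occur in at least half of the queries. Both can hold only if $L$ is very large.

**Theorem 2.** *There is an absolute constant $a$ with the following property. Suppose a demand family admits an aligned sum scheme of rate $R_0$, at any subpacketization level. Then, for every $L\ge1$ and every finite field, it admits a balanced linear scheme with subpacketization level $L$ and rate at least*
$$R_0\left(1-a\sqrt{\frac{N\ln(NK/D)}{L}}\right).$$

The proof samples supports from the given scheme and uses random coefficients, so the resulting scheme need not be $\{0,1\}$-linear. The main difficulty is to exclude every unfavorable sample without leaking the demand.

**Corollary 1.** *For $K=\kappa D$ with an integer $\kappa\ge3$, and $0<\varepsilon\le(DN^\kappa)^{-2}$,*
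$$\ln L(\varepsilon)=\Theta\big(\min\{\ln(1/\varepsilon),\,\Lambda\}\big).$$

**Corollary 2.** *Let $D=bw$ and $K=\kappa D$ with an integer $\kappa\ge3$. Let $\mathcal W$ consist of all unions of $b$ disjoint intervals of length $w$. Its capacity is $C$, and the least subpacketization level $L_{\mathcal W}$ of a balanced linear scheme attaining $C$ satisfies*
$$\frac1w\,L_{\min}(N,\kappa b,b)\le L_{\mathcal W}\le L_{\min}(N,\kappa b,b).$$

**Remark 1.** Fix $N$ and $\kappa\ge3$. The lower bound $L_*$ of [1] stays at most $N^\kappa$ as $D$ grows, while the true minimum grows faster than every exponential in $K$. This remains so with MDS-coded or other algebraic linear combinations. The hypothesis $\kappa\ge3$ is necessary: for $\kappa=2$, the MDS-based scheme of [3] attains capacity with $L=N^2$ over large fields.

**Remark 2.** The construction behind (1) uses the recursion of Banawan and Ulukus [3] with a different integer solution. For fixed $K$ and $D\ge2$, it reduces the growth in $N$ from order $N^{K-D+1}$ [5] to order $N^{\kappa+1}$.

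**Remark 3.** Corollary 2 interpolates between contiguous demands ($b=1$) and the full family ($w=1$). Up to a factor $w$, the required subpacketization depends on the number of freely placed blocks and not on their length.

## IV. Converse Proofs

Fix a balanced linear scheme of rate $C$ for the full family, with $\kappa\ge3$. Apply uniformly random permutations to the servers and to the message labels. This preserves correctness, privacy, $L$, and $T$. We may therefore assume that every $Q_n$, under every demand, has the distribution of one random subspace $Q$, and that this distribution is invariant under relabeling messages. We consider only realizations of positive probability. Put
$$\gamma_j=DL\sum_{i=1}^jN^{-i},\qquad c=\frac{DL}{(N-1)N^\kappa},\qquad M=K-2D.$$
Then $T=\gamma_\kappa$, $N\gamma_j=DL+\gamma_{j-1}$, and $M\ge D$.

### A. Ranks of the Queries

**Lemma 1.** *If $|S|=jD$ with $0\le j\le\kappa$, then every realization satisfies*
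$$\dim\pi_SQ=\gamma_j,\qquad \dim Q[S]=c(N^j-1).$$

*Proof.* For a demand $W\subseteq S$, correctness gives
$$\sum_n\dim\pi_SQ_n\ \ge\ \dim\pi_S\Big(\sum_nQ_n\Big)=DL+\dim\pi_{S\setminus W}\Big(\sum_nQ_n\Big)\ \ge\ DL+\dim\pi_{S\setminus W}Q_1. \tag{2}$$
Taking expectations and inducting upward on $j$ gives $\mathbb E\dim\pi_SQ\ge\gamma_j$. Starting from $\dim Q\le\gamma_\kappa$ and inducting downward gives $\dim\pi_SQ\le\gamma_j$ in every realization. Hence equality always holds. Finally, $\dim Q[S]=\gamma_\kappa-\gamma_{\kappa-j}=c(N^j-1)$. ∎

A first consequence is
$$L\ge N^{\kappa-1}. \tag{3}$$
To see this, fix $Q$ and order the messages greedily, each time maximizing the increase of $\dim\pi_SQ$. By submodularity, the increases are nonincreasing integers. The $j$th batch of $D$ increases has sum $DL/N^j$. The last batch has a positive sum, so every increase in batch $\kappa-1$ is at least one. Thus $DL/N^{\kappa-1}\ge D$.

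### B. Splitting the Interference

**Lemma 2.** *Under demand $W$, the spaces $\pi_{W^c}Q_n$ all equal one space $I$. Moreover,*
$$I[U]=\bigoplus_nQ_n[U] \tag{4}$$
*for $U=W^c$ and for every $U\subseteq W^c$ with $|U|\le M$.*

*Proof.* By Lemma 1, (2) is an equality for $S=[1:K]$, with any server in place of server 1. So the $Q_n$ are independent and have the same projection $I$.

For $U\subseteq W^c$, the map $\pi_{W^c}:Q_1[U\cup W]\to I[U]$ is onto and has kernel $Q_1[W]$. If $|U|=jD$, it follows that $\dim I[U]=cN(N^j-1)$. This is also the dimension of its subspace $\bigoplus_nQ_n[U]$, which proves (4) for these sizes.

A set $U\subseteq W^c$ with $|U|\le M$ is the intersection of the $M$-sets $U'$ with $U\subseteq U'\subseteq W^c$. A vector in $I[U]$ has a unique decomposition in $\bigoplus_nQ_n$. Its $n$th component lies in every $Q_n[U']$, and hence in $Q_n[U]$. ∎

The next lemma applies the splittings for different demands to the same query.

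**Lemma 3.** *Fix a realization $Q$ and sets $Z\subseteq Z'$ with $|Z'|\le K-D$. There is a linear map $r:Q\to Q$ that fixes $Q[Z]$ pointwise and satisfies*
$$r(Q[U])\subseteq Q[U\cap Z]\quad\text{whenever }U\subseteq Z'\text{ and }|U\cap Z|\le M.$$

*Proof.* By privacy, for each $W$ there is a query tuple for $W$ with $Q_1=Q$. Let $r_W$ be $\pi_{W^c}$ followed by the projection of $I=\bigoplus_nQ_n[W^c]$ onto its first summand. Then $r_W$ fixes $Q[W^c]$. By (4), it maps $Q[U]$ into $Q[U\setminus W]$ whenever $|U\setminus W|\le M$.

If $|Z'\setminus Z|\le D$, choose $W\supseteq Z'\setminus Z$ disjoint from $Z$ and take $r=r_W$. Otherwise choose $W\subseteq Z'\setminus Z$. Then $|U\setminus W|\le M$ for every $U\subseteq Z'$. Apply $r_W$ and continue inductively with $Z'\setminus W$ in place of $Z'$. ∎

### C. Support Counts of a Linear Query

For a subspace $P$ and a nonempty set $V$, define
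$$t_V(P)=\dim\Big(P[V]\Big/\sum_{i\in V}P[V\setminus\{i\}]\Big).$$
These nonnegative integers play the role of the variables $T_{\mathrm U}$ of [1] for an arbitrary linear query. For query spaces we also set $t_\emptyset=c$.

**Lemma 4.** *The following hold in every realization. In (b) and (c), $(Q_1,\dots,Q_N)$ is a query tuple for demand $W$.*

*(a) If $|U|=jD\le M$, then $\sum_{V\subseteq U}t_V(Q)=cN^j$.*

*(b) If $V\cap W=\emptyset$ and $|V|\le M$, then*
$$\sum_{\substack{Y\subseteq W\\|V\cup Y|\le M}}t_{V\cup Y}(Q_1)\ \le\ \sum_nt_V(Q_n)\ \le\ \sum_{Y\subseteq W}t_{V\cup Y}(Q_1).$$

*(c) If $|Z|=M+s$ with $1\le s\le D$, and $|W\cap Z|=s$, then*
$$t_Z(Q_1)\le\sum_n\ \sum_{\substack{V\subseteq Z\setminus W\\|V|>M-s}}t_V(Q_n).$$

*Proof.* Write $Q=Q_1$. For each nonempty $V$, choose a complement $B_V$ of $\sum_{i\in V}Q[V\setminus\{i\}]$ in $Q[V]$. By induction on $|U|$, the spaces $B_V$ with $V\subseteq U$ span $Q[U]$. If $V\subseteq Z'$, $|V|\le M$, and $|Z'|\le K-D$, then
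$$B_V\cap\sum_{U\subseteq Z',\ U\not\supseteq V}Q[U]=0. \tag{5}$$
Indeed, the map of Lemma 3 with $Z=V$ fixes $B_V$ and sends the sum into $\sum_{i\in V}Q[V\setminus\{i\}]$.

(a) Suppose $\sum_{V\subseteq U}b_V=0$ is a nontrivial relation with $b_V\in B_V$. A maximal $V$ with $b_V\ne0$ contradicts (5). So the $B_V$ are independent, and Lemma 1 gives the claim.

(b) For $V=\emptyset$, this follows from (a). For $V\neq\emptyset$, Lemma 2 gives
$$\sum_nt_V(Q_n)=t_V(I)=\dim\Big(Q[V\cup W]\Big/\sum_{i\in V}Q[(V\cup W)\setminus\{i\}]\Big).$$
The spaces $B_{V\cup Y}$ with $Y\subseteq W$ span this quotient, which proves the upper bound. Those with $|V\cup Y|\le M$ embed independently in the quotient: apply (5), with $Z'=V\cup W$, to a maximal nonzero term of a relation. This proves the lower bound.

(c) By Lemma 2, the right-hand side equals $\beta=\sum t_V(I)$, summed over $V\subseteq Z\setminus W$ with $|V|>M-s$. The space $I[Z\setminus W]$ is spanned by $\beta$ vectors and the spaces $I[V]$ with $V\subseteq Z\setminus W$ and $|V|\le M-s$. Hence $Q[Z\cup W]$ is spanned by $\beta$ vectors and the corresponding spaces $Q[V\cup W]$.

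Apply Lemma 3 with $Z'=Z\cup W$, a set of size $K-D$. The resulting map fixes $Q[Z]$. It sends each such $Q[V\cup W]$ into $Q[V\cup(W\cap Z)]$, and $V\cup(W\cap Z)$ is a subset of $Z$ of size at most $M<|Z|$. Therefore $t_Z(Q)\le\beta$. ∎

### D. Decay of the Mean Counts

Set
$$k_0=\lceil\ln N\rceil\le2\ln N,\qquad\rho=\frac{ek_0}D,\qquad m=\lfloor\kappa/3\rfloor D,\qquad h=\lfloor m/2\rfloor.$$
In this subsection and the next, assume $\rho\le1$. Then $D\geq 3$, $N\le e^D$, $D\le m\le M$, $K/5\le m\le K/3$, and $h\ge K/15$.

Let $\tau_s=\mathbb E\,t_V(Q)$ for $|V|=s$. The left inequality of Lemma 4(b) gives $\binom Di\tau_{s+i}\le N\tau_s$ whenever $i\le D$ and $s+i\le M$. Taking $i=k_0$ yields $\tau_{s+k_0}\le\rho^{k_0}\tau_s$. Taking $s=0$ yields $\tau_i\le Nc\rho^i$ for $i<k_0$. Consequently,
$$\tau_s\le Nc\rho^s\qquad(0\le s\le M). \tag{6}$$
If $M<M+s\le h+D$, then $s\le D$ and $M-s\ge M-h\ge h$. In this case Lemma 4(c) and (6) give $\tau_{M+s}\le N^22^Mc\rho^h$. Thus
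$$\tau_s\le\eta:=N^22^Mc\rho^h\qquad\big(h\le s\le\max\{M,h+D\}\big). \tag{7}$$

Let $t'_V=t_V$ for $|V|<h$ and $t'_V=0$ otherwise. Under demand $W$, define for $V\subseteq W^c$
$$d_V=\sum_nt'_V(Q_n)-\sum_{Y\subseteq W}t'_{V\cup Y}(Q_1), \tag{8}$$
and put $d_V=0$ for all other $V$. Then $d_V=0$ for $|V|\ge h$. For $V\subseteq W^c$ with $|V|<h$, Lemma 4(b) shows that $d_V$ is nonnegative and at most the sum of the counts $t_{V\cup Y}(Q_1)$ with $Y\subseteq W$ and $|V\cup Y|\ge h$. By (7),
$$\mathbb E|d_V|\le2^D\eta. \tag{9}$$

### E. Extrapolating Beyond the Database Size

Fix an $m$-set $R\subseteq[1:K]$ and define the random polynomial
$$\varphi(u)=\sum_{Y\subseteq R}t'_Y(Q)\,\frac{\binom u{|Y|}}{\binom m{|Y|}}.$$
Binomial coefficients are read as polynomials in the upper argument, and are zero for a negative lower argument. For integers $0\le u\le m$, the value $\varphi(u)$ is the average truncated count in a $u$-subset of $R$. The next lemma shows that the exponential growth in Lemma 4(a) persists for $u$ far larger than $K$ when $\rho$ is small.

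**Lemma 5.** *For real $\lambda\ge2$ and every integer $j$ with $m\le jD\le\lambda m$,*
$$\mathbb E\left|\frac{\varphi(jD)}{cN^j}-1\right|\le e^{O(K)}(\lambda\rho)^h.$$

*Proof.* Let $G=R^c$, so that $|G|\ge2m\ge D+h$. For a function $f$ on subsets of $G$ and disjoint $V,S\subseteq G$, write
$$\partial_Vf(S)=\sum_{V'\subseteq V}(-1)^{|V\setminus V'|}f(S\cup V').$$
Möbius inversion gives $f(S)=\sum_{V\subseteq S}\partial_Vf(\emptyset)$. For an array $x=(x_V)$ that vanishes for $|V|\ge h$, define
$$\Phi_u[x](S)=\sum_{V\subseteq S}\sum_{Y\subseteq R}x_{V\cup Y}\,\frac{\binom{u-|S|}{|Y|}}{\binom m{|Y|}},\qquad S\subseteq G.$$
Repeated use of Pascal's identity gives
$$\partial_V\Phi_u[x](\emptyset)=\sum_{V'\subseteq V}\sum_{Y\subseteq R}(-1)^{|V\setminus V'|}\,x_{V'\cup Y}\,\frac{\binom{u-|V|}{|Y|-|V\setminus V'|}}{\binom m{|Y|}}.$$
In every nonzero term, $0\le|Y|-|V\setminus V'|<h-|V|$. So this expression vanishes for $|V|\ge h$. If all entries of a random array satisfy $\mathbb E|x_V|\le\alpha$, and if $m\le u\le\lambda m$ and $|V|=s<h$, then
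$$\mathbb E|\partial_V\Phi_u[x](\emptyset)|\le2^s\alpha\sum_{i<h-s}\binom ui\le2^s\alpha\lambda^{h-s}(1+1/\lambda)^u\le2^he^m\alpha\lambda^{h-s}. \tag{10}$$

Put
$$\Psi_j^Q=\Phi_{jD}[t'(Q)]-cN^j,\qquad A_j=\max_{V\subseteq G}\lambda^{|V|}\,\mathbb E|\partial_V\Psi_j^Q(\emptyset)|,\qquad\xi=(4e)^m\eta\lambda^h.$$
We bound $A_j$ by induction on $j$.

*Initial value.* Let $j_0=m/D$ and $|S|<h$. Then $\Phi_m[t'](S)$ is the average of $\sum_{V\subseteq S\cup Y}t'_V$ over the $(m-|S|)$-subsets $Y$ of $R$. Without truncation, each of these sums would equal $cN^{j_0}$ by Lemma 4(a). Hence (7) gives $\mathbb E|\Psi_{j_0}^Q(S)|\le2^m\eta$, and
$$A_{j_0}\le\lambda^h2^h2^m\eta\le\xi. \tag{11}$$

*Adding a demand.* Take a query tuple for a demand $W\subseteq G$. For $S\subseteq G\setminus W$ we have $(j+1)D-|S\cup W|=jD-|S|$. So (8) gives
$$\Psi_{j+1}^{Q_1}(S\cup W)=\sum_n\Psi_j^{Q_n}(S)-\Phi_{jD}[d](S).$$
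Every $Q_n$ has the distribution of $Q$. By (9) and (10), for $m\le jD\le\lambda m$ and $V\subseteq G\setminus W$,
$$\mathbb E|\partial_V\Psi_{j+1}^Q(W)|\le\lambda^{-|V|}(NA_j+\xi). \tag{12}$$
By privacy, this holds for the same random subspace $Q$ and all $D$-sets $W\subseteq G$.

*Returning to the empty set.* Fix $V\subseteq G$ with $|V|=s<h$. Let $g(b)$ be the average of $\partial_V\Psi_{j+1}^Q(B)$ over the $b$-subsets $B$ of $G\setminus V$. Then
$$g(b)=\sum_{Y\subseteq G\setminus V}\partial_{V\cup Y}\Psi_{j+1}^Q(\emptyset)\,\frac{\binom b{|Y|}}{\binom{|G|-s}{|Y|}},$$
which is a polynomial of degree less than $h-s$. Let $\Delta$ denote the forward difference. For $i<h-s$, the value $\Delta^ig(D)$ is the average of $\partial_{V\cup Y}\Psi_{j+1}^Q(W)$ over disjoint $W,Y\subseteq G\setminus V$ of sizes $D$ and $i$. Such sets exist because $|G|\ge D+h$. Newton's formula gives
$$g(0)=\sum_{i<h-s}(-1)^i\binom{D+i-1}i\Delta^ig(D).$$
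Combining this with (12) and $\sum_{i\ge0}\binom{D+i-1}i\lambda^{-i}=(1-1/\lambda)^{-D}$, we obtain
$$A_{j+1}\le(1-1/\lambda)^{-D}(NA_j+\xi). \tag{13}$$

For $jD\le\lambda m$ we have $(1-1/\lambda)^{-jD}\le4^m$. Therefore (11) and (13) give
$$\frac{A_j}{N^j}\le4^m\xi\sum_{i\ge1}N^{-i}\le4^m\xi\le e^{O(K)}c(\lambda\rho)^h.$$
The lemma follows because $\Psi_j^Q(\emptyset)=\varphi(jD)-cN^j$. ∎

### F. Lower Bounding the Subpacketization Level

Since $h\ge K/15$, there is an absolute $\delta>0$ such that the bound in Lemma 5 is at most $1/8$ when $\lambda=\delta/\rho\geq 2$. Let $\rho_0\le\min\{1,\delta/4\}$ be a sufficiently small absolute constant.

If $\rho>\rho_0$, then $D=O(\ln N)$, so $\Lambda=O(\kappa\ln N)$. In this case (3) gives $\ln L=\Omega(\Lambda)$.

Suppose now that $\rho\le\rho_0$. Take $\lambda=\delta/\rho\ge4$, $j=\lfloor\lambda m/(2D)\rfloor$, and $u=jD$. Then $m\le u$ and $2u\le\lambda m$. Moreover,
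$$j\ln N\ge\frac{\lambda m\ln N}{4D}=\frac{\delta m\ln N}{4ek_0}\ge\frac{\delta K}{40e}.$$
Apply Lemma 5 and Markov's inequality at $u$ and at $2u$. With probability at least $1/2$, both relative errors are at most $1/2$, and then
$$\varphi(2u)/\varphi(u)\ge N^j/3.$$

Let $y$ be the largest size of a set $Y\subseteq R$ with $t'_Y>0$. The counts are nonnegative, $y<h\le u/2$, and $\binom{2u}i\le3^i\binom ui$ for $i\le u/2$. Hence $\varphi(2u)/\varphi(u)\le3^y$. With probability at least $1/2$, we therefore have
$$y\ge\frac{j\ln N}{\ln3}-1\ge\delta_1K,\qquad\text{where }\delta_1=\frac{\delta}{80e\ln3}.$$
The second inequality holds for small $\rho_0$, because $K\ge D\ge e/\rho_0$.

A nonzero count of a nonempty set is at least one. By (6),
$$\frac12\le\mathbb E\sum_{Y\subseteq R,\ |Y|\ge\delta_1K}t_Y(Q)\le2^mNc\,\rho^{\delta_1K}.$$
Since $c\le DL$, it follows that, for small $\rho_0$,
$$\ln L\ge\delta_1K\ln(1/\rho)-O(K)\ge\tfrac12\delta_1K\ln(1/\rho).$$
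Finally, $\kappa\ln N\le K$ and $D/\ln N\le2e/\rho$, so $\Lambda=O(K\ln(1/\rho))$. This proves the lower bound in Theorem 1. ∎

## V. Achievability Proofs

### A. A Capacity-Achieving Scheme

*Support counts.* Put $r=N^{1/D}-1\ge(\ln N)/D$ and $H=\lceil(1+2D/\ln N)^K\rceil$. Define an integer sequence by
$$F(jD+i)=N^j\lfloor HN^{i/D}\rfloor,\qquad j\ge0,\quad0\le i<D.$$
Then $F(u+D)=NF(u)$ and $|F(u)-H(1+r)^u|\le(1+r)^u$. For $s\le K$, this gives
$$\Delta^sF(0)\ge Hr^s-(2+r)^s\ge0.$$
In particular, $\Delta F$ is nondecreasing on $\{0,\dots,K-1\}$. Set $T_s=D\,\Delta^sF(0)$. Taking differences in $F(u+D)=NF(u)$ yields the recursion of [3]:
$$\sum_{i=0}^D\binom DiT_{s+i}=NT_s. \tag{14}$$

For every nonempty $U\subseteq[1:K]$, each server returns $T_{|U|}$ sums with support $U$. Take $L=H(N-1)N^\kappa$, as in (1). The answer length is
$$T=D\big(F(K)-F(0)\big)=DH(N^\kappa-1),$$
so the rate is $C$. We now assign the subpackets for a demand $W$.

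At one server, a message $i$ appears in $n_1=D\,\Delta F(K-1)$ symbols. If $i\in W$, it is the only demand message in $n_0=D\,\Delta F(K-D)$ of them. From $\Delta F(K-1)=N\Delta F(K-D-1)$ and the monotonicity of $\Delta F$,
$$n_1\le Nn_0,\qquad n_0\le F(K)-F(K-D)=L/N. \tag{15}$$

*Interference subpackets.* Fix a nonempty $B\subseteq W^c$. By (14), each server has $NT_{|B|}$ symbols with interference support $B$, of which $T_{|B|}$ contain no demand message. Form $NT_{|B|}$ sums on $B$ from unused subpackets. Place each sum once at every server, so that it appears alone at exactly one server. Each interference message uses $n_1\le L$ subpackets, and all interference can be cancelled.

*Demand subpackets.* Each server has $D(F(K)-F(K-D))=DL/N$ symbols that meet $W$. Assign each to one of its demand messages, so that every demand message receives $L/N$ symbols. Splitting each symbol equally among its demand messages gives a fractional assignment with these totals. An integral one exists by integrality of bipartite flows.

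In every symbol assigned to $i$, use a new subpacket of $X_i$. Over all servers, this uses all $L$ subpackets. At a given server, there remain
$$n_1-L/N\le(N-1)n_0$$
occurrences of $X_i$, by (15). Fill them with distinct subpackets taken from symbols at other servers in which $i$ is the only demand message.

*Correctness and privacy.* After cancelling interference, the user decodes the symbols with one demand message. Every other symbol that meets $W$ then has one unknown subpacket. No subpacket is used twice at one server. After independent uniform permutations of the subpackets of each message, a server therefore sees a fixed list of supports with uniformly random distinct indices, whatever the demand.

This is an aligned sum scheme, and (1) gives $\ln L=O(\Lambda)$. The proof of Theorem 1 is complete. ∎

### B. Sampling an Aligned Sum Scheme

We turn to Theorem 2. Let the given scheme have subpacketization level $L_0$ and supports $U_1,\dots,U_{T_0}$. For each $W$, fix a realization and its grouping. Index the servers by $\mathbb Z_N$, and let $g_{W,n}(\sigma)$ be the position of group $\sigma$ at server $n$. Each $g_{W,n}$ is a permutation of $[1:T_0]$.

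For $A\subseteq W$, let $\nu_W(\sigma,A)$ be the number of supports in group $\sigma$ that meet $A$, capped at $N-1$ if the group has nonempty interference support. The forms from this group that are used in decoding span, after projection to $\mathcal F_A$, a space of dimension at most $\nu_W(\sigma,A)$. Correctness therefore implies
$$\sum_\sigma\nu_W(\sigma,A)\ge|A|L_0. \tag{16}$$

Set
$$p=\lceil T_0L/L_0\rceil,\qquad J=N^2E,\qquad\ell=D+\lceil\ln(4J)\rceil,\qquad z=N\sqrt{2p\ell}+6\ell.$$
A *letter* consists of an index $\sigma\in[1:T_0]$ and forms $v_{i,n}\in\mathcal F_{\{i\}}$ for $i\in[1:K]$ and $n\in\mathbb Z_N$. It specifies the query form $\sum_{i\in U_\sigma}v_{i,0}$. A *seed* is a string of $p$ letters, and specifies $p$ forms. Let $\mathcal S$ be the set of seeds, with uniform measure $\mu$.

Define a permutation $\theta_{W,n}$ of $\mathcal S$ letter by letter. It replaces $\sigma$ by $g_{W,n}(\sigma)$, and replaces $v_{i,n'}$ by $v_{i,n'+n}$ for all $i\in W$ and $n'\in\mathbb Z_N$. Call a seed $\omega$ *bad* if, for some $W$, the span of the forms specified by the $N$ seeds $\theta_{W,n}\omega$ meets $\mathcal F_W$ in dimension less than $DL-z$.

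**Lemma 6.** *The set $\mathcal B$ of bad seeds satisfies $\mu(\mathcal B)\le e^{-3\ell}$.*

*Proof.* Fix $W$, and let $\sigma_1,\dots,\sigma_p$ be the indices of a uniform seed. By (16) and Hoeffding's inequality, except with probability $2^De^{-4\ell}$,
$$\sum_{k=1}^p\nu_W(\sigma_k,A)\ge|A|L-N\sqrt{2p\ell}\qquad\text{for all }A\subseteq W.$$
Condition on indices with this property. The $N$ forms arising from one letter have the same interference part. Their demand parts are independent and uniform on their supports. Retain these forms if the interference support is empty, and retain their differences otherwise. All retained forms lie in $\mathcal F_W$.

Consider a value of the demand messages whose nonzero messages are exactly those in $A$. The retained forms of letter $k$ all vanish on it with probability $q^{-\nu_W(\sigma_k,A)}$. There are at most $q^{|A|L}$ such values. So the common kernel of all retained forms has expected size at most $2^Dq^{N\sqrt{2p\ell}}$. Its dimension exceeds $z$ with probability at most $2^Dq^{-6\ell}\le2^De^{-4\ell}$. A union bound over $W$ gives $\mu(\mathcal B)\le2^{D+1}Ee^{-4\ell}\le e^{-3\ell}$. ∎

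### C. Removing the Bad Seeds Privately

Simply conditioning on $\omega\notin\mathcal B$ could make the distribution of $\theta_{W,n}\omega$ depend on $W$. We will restore privacy by changing at most
$$d=\lfloor\sqrt{6p\ell}\rfloor+\ell$$
letters at each server. For $A\subseteq\mathcal S$, let $\Gamma_sA$ be the set of seeds within Hamming distance $s$ of $A$, and write $\Gamma=\Gamma_d$.

We use two standard facts about product probability spaces with $p$ coordinates [14]. The first is the bounded-differences inequality: a function that is $1$-Lipschitz in Hamming distance deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2t^2/p}$. The second is tensorization of entropy: for $Z\ge0$ and $\operatorname{Ent}Z=\mathbb E[Z\ln Z]-\mathbb EZ\ln\mathbb EZ$, we have $\operatorname{Ent}Z\le\sum_k\mathbb E\operatorname{Ent}_kZ$, where $\operatorname{Ent}_k$ is taken in coordinate $k$ alone.

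**Lemma 7.** *Any two subsets of $\mathcal S$ of measure at least $e^{-3\ell}$ are at distance at most $d$. Also, every $A\subseteq\mathcal S$ satisfies $\mu(\Gamma A)\ge\min\{e^\ell\mu(A),e^{-\ell}\}$.*

*Proof.* For the first claim, apply the bounded-differences inequality in both directions to the distance from one of the sets. It bounds the distance between the sets by $2\sqrt{3p\ell/2}\le d$.

For the second claim, assume $A\neq\emptyset$. Let $s=\lceil\sqrt{2ep/\ell}\rceil$ and $f=\max\{0,1-\operatorname{dist}(\cdot,A)/s\}$. In one coordinate, the values of $f$ differ by at most $1/s$. If they are not all zero, then $\ln x\le x-1$ gives
$$\operatorname{Ent}_k(f^2)\le\frac{\operatorname{Var}_k(f^2)}{\mathbb E_kf^2}\le\frac2{s^2}.$$
A coordinate line on which $f$ is not identically zero lies in $\Gamma_sA$. Jensen's inequality and tensorization therefore give
$$\mu(A)\ln\frac1{\mu(\Gamma_sA)}\le\operatorname{Ent}(f^2)\le\frac{2p}{s^2}\,\mu(\Gamma_sA).$$
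So either $\mu(\Gamma_sA)>e^{-\ell}$ or $\mu(\Gamma_sA)\ge e\mu(A)$. Iterate this $\ell$ times, and note that $\ell s\le d$. ∎

The next proof uses pruning by a maximal poorly expanding set, an idea familiar from fault-tolerant expander networks (see, e.g., [15]). Here one pruned set must work for all demands.

**Lemma 8.** *There are a nonempty set $\mathcal C\subseteq\mathcal S$ and nonempty sets $\mathcal S_W\subseteq\mathcal S\setminus\mathcal B$ with the following property. For all $W$ and $n$, the uniform distributions on $\theta_{W,n}\mathcal S_W$ and on $\mathcal C$ can be coupled so that the two seeds always differ in at most $d$ letters.*

*Proof.* For $A\subseteq\mathcal S$, put
$$A^+=\bigcup_{W,n}\theta_{W,n}\mathcal B\ \cup\bigcup_{W,n,n'}\theta_{W,n}\theta_{W,n'}^{-1}A.$$
This operation is monotone, and $\mu(A^+)\le J(\mu(\mathcal B)+\mu(A))$. Choose a set $\mathcal A$ of largest measure subject to
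$$\mu(\mathcal A)\le e^{-2\ell},\qquad\mu(\Gamma\mathcal A\setminus\mathcal A^+)\le2\mu(\mathcal A). \tag{17}$$
The empty set qualifies, so such a set exists. By Lemma 7,
$$e^\ell\mu(\mathcal A)\le\mu(\Gamma\mathcal A)\le(J+2)\mu(\mathcal A)+J\mu(\mathcal B).$$
Since $e^\ell\ge4J$, this gives $\mu(\mathcal A)\le\mu(\mathcal B)\le e^{-3\ell}$ and $\mu(\mathcal A^+)\le1/2$.

Define
$$\mathcal C=\mathcal S\setminus\mathcal A,\qquad\mathcal S_W=\{\omega\notin\mathcal B:\ \theta_{W,n}\omega\in\mathcal C\text{ for all }n\}.$$
Every $A\subseteq\mathcal C$ with $\mu(A)\le e^{-3\ell}$ satisfies
$$\mu(\Gamma A\setminus\mathcal A^+)\ge2\mu(A). \tag{18}$$
Otherwise $\mathcal A\cup A$ would be a larger set satisfying (17).

Fix $W$ and $n$, and let $\mathcal C'=\theta_{W,n}\mathcal S_W$. Then $\mathcal S\setminus\mathcal A^+\subseteq\mathcal C'\subseteq\mathcal C$, so both $\mathcal C$ and $\mathcal C'$ have measure at least $1/2$. By the weighted form of Hall's theorem, the coupling exists if
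$$\frac{\mu(A)}{\mu(\mathcal C)}+\frac{\mu(B)}{\mu(\mathcal C')}\le1$$
whenever $A\subseteq\mathcal C$ and $B\subseteq\mathcal C'$ are at distance greater than $d$. By Lemma 7, one of two such sets has measure below $e^{-3\ell}$. If it is $A$, then (18) gives $\mu(B)\le\mu(\mathcal C')-2\mu(A)$, and hence
$$\frac{\mu(B)}{\mu(\mathcal C')}\le1-2\mu(A)\le1-\frac{\mu(A)}{\mu(\mathcal C)}.$$
If it is $B$, the same argument applies with the roles exchanged. ∎

### D. Completing the Scheme

The user draws $\omega$ uniformly from $\mathcal S_W$. For each $n$, the user applies the coupling of Lemma 8 to turn $\theta_{W,n}\omega$ into a seed $\omega_n$, and sends server $n$ the $p$ forms specified by $\omega_n$. Each $\omega_n$ is uniform on $\mathcal C$, whatever the demand.

The seed $\omega$ is not bad, and at most $Nd$ forms have changed. So, in every realization, at most $z+Nd$ further forms suffice to recover the demand. The user retrieves these by the standard masking method [16], [17], in exactly $\lceil(z+Nd)/(N-1)\rceil$ batches, padded with zero forms as needed. For a batch $f_1,\dots,f_{N-1}$, the user draws a fresh uniform form $v\in\mathcal F$. Server $0$ is asked for $v$, and server $n\neq0$ for $v+f_n$. Each of these queries is uniform and independent of the rest of that server's query. The scheme is therefore correct, private, and balanced.

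Let $x=DL/(NR_0)$, so that $p=\lceil x\rceil$. The answer length is $T=x+O(\sqrt{x\ell}+\ell)$. Since $E\le(eK/D)^D$ and $R_0\le1$,
$$\frac\ell x=O\Big(\frac{N\ln(NK/D)}L\Big).$$
The rate is $R_0x/T$, which gives the stated bound when $L\ge N\ln(NK/D)$. For smaller $L$, the bound is trivial once $a\ge1$. This proves Theorem 2. ∎

### E. Proofs of the Corollaries

*Proof of Corollary 1.* Consider a scheme of rate at least $(1-\varepsilon)C$. If its rate is $C$, then $L\ge L_{\min}$. Otherwise $T>\gamma_\kappa$. Since $T$ and $N^\kappa\gamma_\kappa$ are integers, $T\ge\gamma_\kappa+N^{-\kappa}$. Hence
$$\varepsilon\ge1-\frac{\gamma_\kappa}T\ge\frac1{N^\kappa\gamma_\kappa+1}\ge\frac1{N^\kappa DL}.$$
Together with Theorem 2, applied to the scheme of Section V-A, this gives
$$\min\Big\{L_{\min},\frac1{\varepsilon DN^\kappa}\Big\}\le L(\varepsilon)\le\min\Big\{L_{\min},\Big\lceil\frac{a^2N\ln(N\kappa)}{\varepsilon^2}\Big\rceil\Big\}. \tag{19}$$
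For $\varepsilon\le(DN^\kappa)^{-2}$, the second entry on the left is at least $\varepsilon^{-1/2}$, and the second entry on the right is $O(\varepsilon^{-3})$. Theorem 1 completes the proof. ∎

*Proof of Corollary 2.* The family contains $\kappa$ disjoint demands, so its capacity is at most $C$ by [1, Theorem 1]. Every demand has exactly $b$ messages in each residue class modulo $w$, and each class has $\kappa b$ messages. Running independent capacity-achieving MPIR schemes on the $w$ classes attains $C$ and gives the upper bound on $L_{\mathcal W}$.

For the lower bound, divide $[1:K]$ into $\kappa b$ consecutive blocks of length $w$, and regard each block as one message with $wL$ subpackets. Every union of $b$ blocks is a demand. A scheme of rate $C$ for $\mathcal W$ is thus a capacity-achieving MPIR scheme for these larger messages, so $wL\ge L_{\min}(N,\kappa b,b)$. ∎

## VI. An Illustrative Example

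Let $N=4$, $K=6$, and $D=2$. The construction of Section V-A works for any positive integer $H$ for which the differences $\Delta^sF(0)$, $s\le K$, are nonnegative. Here $H=1$ gives $F(u)=2^u$ and $T_s=2$ for all $s$. Each server returns two sums on each of the $63$ nonempty supports. So $T=126$ and $L=192$, and the rate is $16/21=C$.

Take $W=\{1,2\}$. For each nonempty $B\subseteq\{3,4,5,6\}$, the servers share eight interference sums on $B$, and each server returns two of them alone. After cancellation, each server supplies $32$ subpackets of $X_1$, $32$ subpackets of $X_2$, and $32$ sums involving both. In half of these sums, the subpacket of $X_2$ is already known from another server. In the other half, the subpacket of $X_1$ is known. Each server thus contributes $48$ new subpackets of each demand message, for a total of $192$. For the same parameters, the formula in [5] gives $L=1952$ for the Banawan–Ulukus scheme.

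## VII. Open Problems and Future Directions

Theorem 1 determines $\ln L_{\min}$ only up to a constant factor, and the constant in our converse is small. For fixed $N$ and $\kappa$, it remains to find the leading constant of $\ln L_{\min}/(K\ln D)$ as $D$ grows.

The bounds in (19) leave a gap between the powers $1/\varepsilon$ and $1/\varepsilon^2$. In particular, we do not know whether the rate loss of order $L^{-1/2}$ in Theorem 2 is necessary for the full family when $D$ is much larger than $L$.

Our converse uses linearity, and it uses $D\mid K$ to obtain the equalities in Lemma 1. It is open whether nonlinear schemes with fixed answer lengths need comparably long messages. It is also open whether a comparable cost arises at the optimal linear rate when $D\nmid K$, or at the rates of the linear programs in [1], [6].
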